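\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,framed,algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Top}{\operatorname{top}}

\begin{document}
\title{Optimal Switching Regret in Online Caching:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the online caching problem in which a cache holds $C$ out of $N$
files, an oblivious adversary requests one file per slot, a hit earns one
unit, and a download costs $D$ units. Mukhopadhyay and Sinha proved that the
anytime \textsc{Follow the Perturbed Leader} policy has expected regret at
most $c_1\sqrt T+c_2\ln T+c_3$, downloads included. We give a short,
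self-contained proof of their theorem. Once the scores are divided by the
learning rate, the noise stays fixed and the request counts trace a
deterministic path. A single elementary lemma bounds the expected number of
downloads by the $\ell_1$ length of this path, and also controls the lost
hits. The proof yields a smaller $c_1$ and $c_2=c_3=0$. In particular, it
removes a term of order $DN\sqrt{\ln N}\ln T$ from the regret bound.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{cache} must follow the changing demand of its users, yet
every change of its contents consumes bandwidth. The \emph{switching regret}
accounts for both concerns: it compares the hits of an online policy, net of
its download costs, with the hits of the best fixed cache in hindsight.
Paschos et al.~\cite{paschos} obtained sublinear regret for coded caching
without download costs. For uncoded caching, Bhattacharjee et al.~\cite{bbs}
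proposed a Follow the Perturbed Leader (\textsf{FTPL}) policy with Gaussian
noise. They also proved that, for fixed $N\ge 2C$, every policy has worst-case
regret at least $\sqrt{CT/(2\pi)}-O(1/\sqrt T)$ over $T$ slots. With unit
download costs, Daniely and Mansour~\cite{dm} achieved
$\tilde O(C\sqrt T)$ regret by multiplicative weights. Mukhopadhyay and
Sinha~\cite{ms} then showed that \textsf{FTPL} achieves
$\tilde O(\sqrt{CT})$. Their main theorem \cite[Theorem~4.1]{ms} concerns the
\emph{anytime} policy, whose learning rate $\eta_t=\alpha\sqrt t$ requires no
knowledge of $T$. It states that
\begin{equation}\label{eq:ms}
\E(R_T)\le c_1\sqrt T+c_2\ln T+c_3 .
\end{equation}
Faizal et al.~\cite{faizal} quote this theorem in showing that the same policy
suits both adversarial and stochastic requests. We know of no proof of
\eqref{eq:ms} other than the original one.

The difficulty in \eqref{eq:ms} is that a growing learning rate changes every
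score at every slot, so files that were not requested may enter the cache.
The proof in \cite{ms} bounds the fetch probability of each file separately.
It splits into cases according to the fate of the requested file, compares
order statistics at two noise levels, and estimates the resulting Gaussian
integrals. The hits are treated by a second argument, which uses a smoothed
potential and a bound on its Hessian from \cite{bbs}.

\paragraph{Contributions}
We replace both arguments by applications of one lemma. Dividing the scores by
$\eta_t$ leaves the cache unchanged and moves all dependence on time into the
deterministic vector of normalized counts. The cache is, in expectation, an
$\ell_1$-Lipschitz function of this vector (Lemma~\ref{lem:lip}). Moreover,
the weight of a request in this vector rises once and then only decays, so the
total distance traveled is bounded by inspection
(Proposition~\ref{prop:fetch}). This proves \eqref{eq:ms} for the same policy
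and every $\alpha>0$, with a smaller $c_1$ and with $c_2=c_3=0$
(Theorem~\ref{thm:any}). We also recover the fixed-horizon theorem of
\cite{ms} with its stated constant, and the almost sure vanishing of the fetch
rate. The proofs invoke no result from the cited papers.

The individual tools have precedents. The one-coordinate case of
Lemma~\ref{lem:lip} is the threshold argument that \cite{ms} uses for a
constant learning rate. Kumabe and Yoshida~\cite{ky} prove Lipschitz bounds
for perturbed spanning trees by changing one weight at a time, and use shared
randomness to bound the recourse of online algorithms. Goldberg et
al.~\cite{gfs} use a threshold and a density bound to show that the inclusion
probabilities of Gumbel top-$k$ selection are Lipschitz. We count hits by the
be-the-leader argument of Kalai and Vempala~\cite{kv}, which Hutter and
Poland~\cite{hp} extended to varying learning rates. What we add is the
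observation that, after normalization, the one-coordinate estimate already
settles the anytime problem.

\section{System Model}\label{sec:model}
A server stores $N$ files, and a cache has room for $C$ of them, where
$1\le C<N$. The cache configurations form the set
\[
\Yset=\big\{\bm y\in\{0,1\}^N:\|\bm y\|_1=C\big\}.
\]
At slot $t$, the policy chooses $\bm y_t\in\Yset$ and then sees the request
$\bm x_t$, a standard basis vector of $\mathbb R^N$. The adversary is
oblivious, so the request sequence is arbitrary but deterministic. Let
$\bm X_t=\sum_{s<t}\bm x_s$ count the requests made before slot $t$.

\paragraph{Reward/Cost structure}
The policy earns $\ip{\bm y_t}{\bm x_t}$ at slot $t$ and pays $D\ge0$ for each
file that it fetches. The number of fetches up to slot $T$ is
\[
F_T=\frac12\sum_{t=2}^T\|\bm y_t-\bm y_{t-1}\|_1,
\]
and the switching regret is
\begin{equation}\label{eq:regret}
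R_T=\underbrace{\max_{\bm y\in\Yset}\ip{\bm y}{\bm X_{T+1}}
-\sum_{t=1}^T\ip{\bm y_t}{\bm x_t}}_{H_T}+\,DF_T .
\end{equation}
We call $H_T$ the \emph{hit regret}. As in the proofs of \cite{ms}, the cache
is kept full and its initial loading is free. The Appendix shows that
\eqref{eq:ms} depends on neither convention.

\section{Performance Analysis}
\subsection{The \textsf{FTPL} Caching Policy}
For $\bm w\in\mathbb R^N$, let $\Top(\bm w)\in\Yset$ indicate the $C$ largest
coordinates of $\bm w$, with ties broken by index. This vector maximizes
$\ip{\bm y}{\bm w}$ over $\Yset$. Algorithm~\ref{alg} states the policy
studied in \cite{ms}. All expectations are over its noise $\bm\gamma$.

\begin{algorithm}[t]
\caption{The \textsf{FTPL} Caching Policy \cite{bbs,ms}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learning rates $0<\eta_1\le\eta_2\le\cdots$
\STATE Draw $\bm\gamma\sim\mathcal N(\bm 0,\bm I_N)$ once, and set
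$\bm X_1\gets\bm 0$.
\FOR{$t=1,2,\ldots$}
\STATE Load $\bm y_t\gets\Top(\bm X_t+\eta_t\bm\gamma)$.
\STATE Observe $\bm x_t$, and set $\bm X_{t+1}\gets\bm X_t+\bm x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define the random map $\bm Y(\bm u)=\Top(\bm u+\bm\gamma)$. Dividing all
scores by $\eta_t$ preserves their order, so
\begin{equation}\label{eq:normalize}
\bm y_t=\bm Y(\bm X_t/\eta_t).
\end{equation}
Thus the policy evaluates one and the same random map along a deterministic
path.

\subsection{Switching Regret with a Known Horizon}
We begin with the fixed-horizon result \cite[Theorem~3.1]{ms}. The two tools
used in its proof will serve the anytime policy without change.

\begin{framed}
\begin{theorem}\label{thm:fixed}
With the constant learning rate
$\eta=\sqrt{T(D+1)/C}\,(4\pi\ln(N/C))^{-1/4}$, the \textsf{FTPL} policy
satisfies
\[
\E(R_T)\le\frac{2}{\pi^{1/4}}\big(\ln(N/C)\big)^{1/4}\sqrt{(D+1)CT}.
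\]
\end{theorem}
\end{framed}

The first tool is the following stability property of $\bm Y$.

\begin{framed}
\begin{lemma}\label{lem:lip}
For all deterministic $\bm u,\bm v\in\mathbb R^N$,
\[
\frac12\,\E\|\bm Y(\bm u)-\bm Y(\bm v)\|_1
\le\frac{\|\bm u-\bm v\|_1}{\sqrt{2\pi}}.
\]
\end{lemma}
\end{framed}

\begin{IEEEproof}
Pass from $\bm u$ to $\bm v$ one coordinate at a time. Along these steps the
left side is subadditive and the right side is additive. Hence, by symmetry,
we may assume that $\bm v=\bm u+\delta\bm e_i$ with $\delta>0$.

Rank the files $j\ne i$ by their scores $u_j+\gamma_j$, and let $\theta$ be
the score of the $C$th. Both caches contain the first $C-1$ of these files,
and give the last place either to the $C$th or to file $i$. So they differ by
at most one exchange, and they can differ only if
\[
u_i+\gamma_i\le\theta\le u_i+\gamma_i+\delta .
\]
Given $\theta$, this confines $\gamma_i$ to an interval of length $\delta$.
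Since $\gamma_i$ is independent of $\theta$ and has density at most
$1/\sqrt{2\pi}$, the event has probability at most $\delta/\sqrt{2\pi}$.
\end{IEEEproof}

The second tool is a bound on the hit regret, which we derive from the lemma.

\begin{framed}
\begin{proposition}\label{prop:hit}
For any positive non-decreasing learning rates,
\[
\E(H_T)\le\eta_TC\sqrt{2\ln(N/C)}
+\frac1{\sqrt{2\pi}}\sum_{t=1}^T\frac1{\eta_t}.
\]
\end{proposition}
\end{framed}

\begin{IEEEproof}
Put $\eta_0=0$ and
\[
V_t=\max_{\bm y\in\Yset}\ip{\bm y}{\bm X_{t+1}+\eta_t\bm\gamma},
\qquad M=\max_{\bm y\in\Yset}\ip{\bm y}{\bm\gamma}.
\]
For $t\ge1$, the look-ahead cache $\hat{\bm y}_t=\bm Y(\bm X_{t+1}/\eta_t)$
attains $V_t$ and is a candidate in $V_{t-1}$. Therefore
\[
V_t-V_{t-1}\le\ip{\hat{\bm y}_t}{\bm x_t}+(\eta_t-\eta_{t-1})M .
\]
We have $V_0=0$, and $\E V_T\ge\max_{\bm y\in\Yset}\ip{\bm y}{\bm X_{T+1}}$
because $\E\bm\gamma=\bm 0$. Summing over $t$ thus gives
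\[
\E(H_T)\le\eta_T\,\E M+\sum_{t=1}^T\E\ip{\hat{\bm y}_t-\bm y_t}{\bm x_t}.
\]
Distinct elements of $\Yset$ differ in at least two coordinates, so
$\ip{\hat{\bm y}_t-\bm y_t}{\bm x_t}\le\frac12\|\hat{\bm y}_t-\bm y_t\|_1$.
By \eqref{eq:normalize} and Lemma~\ref{lem:lip}, the $t$th summand is then at
most $1/(\eta_t\sqrt{2\pi})$.

Finally, we bound $\E M$ by the usual exponential moment method. Since $M/C$
is an average of $C$ of the $\gamma_i$, two applications of Jensen's
inequality give
\begin{equation}\label{eq:jensen}
e^{\lambda\E M/C}\le\E e^{\lambda M/C}
\le\frac1C\sum_{i=1}^N\E e^{\lambda\gamma_i}=\frac NC\,e^{\lambda^2/2}.
\end{equation}
For $\lambda=\sqrt{2\ln(N/C)}$ the right side equals $e^{\lambda^2}$, and
hence $\E M\le C\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Each step of the path $\bm X_t/\eta$ has $\ell_1$ length $1/\eta$, so
$\E(F_T)\le T/(\eta\sqrt{2\pi})$ by Lemma~\ref{lem:lip}. Together with
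Proposition~\ref{prop:hit}, this gives
\[
\E(R_T)\le\eta C\sqrt{2\ln(N/C)}+\frac{(D+1)T}{\eta\sqrt{2\pi}} .
\]
For the stated $\eta$, each term equals half of the claimed bound.
\end{IEEEproof}

\section{Analysis of the Anytime \textsf{FTPL} Policy}
Proposition~\ref{prop:hit} already allows the learning rate to vary. It
remains to count the fetches, that is, to measure the path $\bm X_t/\eta_t$.

\begin{framed}
\begin{proposition}\label{prop:fetch}
For any positive non-decreasing learning rates,
\[
\E(F_T)\le\frac1{\sqrt{2\pi}}\sum_{t=2}^T
\Big(\frac2{\eta_t}-\frac1{\eta_T}\Big).
\]
\end{proposition}
\end{framed}

\begin{IEEEproof}
For $1\le t\le T$, write $\bm X_t/\eta_t=\sum_{s=1}^{T-1}w_s(t)\,\bm x_s$,
where $w_s(t)=0$ for $t\le s$ and $w_s(t)=1/\eta_t$ for $t>s$. The weight
$w_s$ jumps from $0$ to $1/\eta_{s+1}$ and then falls monotonically to
$1/\eta_T$. Its total variation is therefore $2/\eta_{s+1}-1/\eta_T$. Since
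$\|\bm x_s\|_1=1$, the triangle inequality gives
\[
\sum_{t=2}^T\Big\|\frac{\bm X_t}{\eta_t}-\frac{\bm X_{t-1}}{\eta_{t-1}}\Big\|_1
\le\sum_{s=1}^{T-1}\Big(\frac2{\eta_{s+1}}-\frac1{\eta_T}\Big).
\]
Now apply \eqref{eq:normalize} and Lemma~\ref{lem:lip} to each step of the
path.
\end{IEEEproof}

The main theorem follows by adding the two propositions.

\begin{framed}
\begin{theorem}\label{thm:any}
Let $\eta_t=\alpha\sqrt t$ with $\alpha>0$. For every request sequence and
every $T\ge1$, the \textsf{FTPL} policy satisfies
\[
\E(R_T)\le\Big(\alpha C\sqrt{2\ln(N/C)}
+\frac{3D+2}{\alpha\sqrt{2\pi}}\Big)\sqrt T .
\]
For $\alpha=\sqrt{(3D+2)/C}\,(4\pi\ln(N/C))^{-1/4}$, this reads
\[
\E(R_T)\le\frac2{\pi^{1/4}}\big(\ln(N/C)\big)^{1/4}\sqrt{(3D+2)CT}.
\]
\end{theorem}
\end{framed}

\begin{IEEEproof}
We have $\sum_{t=2}^Tt^{-1/2}\le2(\sqrt T-1)$ and
$(T-1)/\sqrt T\ge\sqrt T-1$. Hence Propositions~\ref{prop:hit}
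and~\ref{prop:fetch} give
\begin{align}
\E(H_T)&\le\alpha C\sqrt{2T\ln(N/C)}+\frac{2\sqrt T}{\alpha\sqrt{2\pi}},
\nonumber\\
\E(F_T)&\le\frac{3(\sqrt T-1)}{\alpha\sqrt{2\pi}}.\label{eq:fetch}
\end{align}
Substitute these bounds into \eqref{eq:regret}.
\end{IEEEproof}

\textbf{Discussion:}
Theorem~\ref{thm:any} contains \eqref{eq:ms}. Indeed, the constants supplied
by \cite[Propositions~4.1 and~4.2]{ms} are
\begin{align*}
c_1&=\alpha C\sqrt{2\ln(Ne/C)}+\frac{3D+2}{\alpha\sqrt{2\pi}},\\
c_2&=D(N-1)\,\frac{2+\sqrt{2e\ln(2N)}}{2\sqrt e},
\end{align*}
along with a positive $c_3$. The factor $N-1$ arises because every unrequested
file receives the same bound on its fetch probability. Lemma~\ref{lem:lip}
instead charges such a file in proportion to its count, and the counts at slot
$t$ add up to $t-1$ however large the catalog is. As a result,
\eqref{eq:fetch} involves neither $N$ nor $C$, and for fixed $D$ the anytime
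regret is $\tilde O(\sqrt{CT})$ at every horizon, even when $N$ far exceeds
$\sqrt T$.

The bound \eqref{eq:fetch} also yields the statement of \cite{ms} that the
fetch rate $F_t/t$ tends to zero almost surely. By \eqref{eq:fetch}, the
non-negative series $\sum_k2^{-k}F_{2^k}$ has finite expectation, so its terms
tend to zero almost surely. Since $F_t$ is non-decreasing, we have
$F_t/t\le2\cdot2^{-k}F_{2^k}$ for $2^{k-1}<t\le2^k$, and the statement
follows.

\section{Conclusion and Future Research}
We have derived the switching regret of the \textsf{FTPL} caching policy, with
a known or an unknown horizon, from one Lipschitz estimate. For the tuned
bounds, not knowing the horizon costs a factor of at most $\sqrt3$ and no
additive term. The estimate rests on the fact that changing one score causes
at most one exchange. This can fail when several caches serve overlapping sets
of users, as in the bipartite networks of \cite{bbs}, and finding a substitute
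in that setting is a natural next step. Another question is whether a
different noise distribution removes the factor $(\ln(N/C))^{1/4}$ that, for
fixed $D$, separates these bounds from the lower bound of \cite{bbs}.

\begin{thebibliography}{9}
\bibitem{paschos}
G.~S. Paschos, A.~Destounis, L.~Vigneri, and G.~Iosifidis, ``Learning to cache
with no regrets,'' in \emph{IEEE INFOCOM}, 2019, pp. 235--243.

\bibitem{bbs}
R.~Bhattacharjee, S.~Banerjee, and A.~Sinha, ``Fundamental limits of online
network-caching,'' arXiv:2003.14085, 2020.

\bibitem{dm}
A.~Daniely and Y.~Mansour, ``Competitive ratio vs regret minimization:
achieving the best of both worlds,'' in \emph{Algorithmic Learning Theory},
2019, pp. 333--368.

\bibitem{ms}
S.~Mukhopadhyay and A.~Sinha, ``Online caching with optimal switching
regret,'' arXiv:2101.07043, 2021.

\bibitem{faizal}
F.~Z. Faizal, P.~Singh, N.~Karamchandani, and S.~Moharir, ``Regret-optimal
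online caching for adversarial and stochastic arrivals,'' arXiv:2211.16051,
2022.

\bibitem{ky}
S.~Kumabe and Y.~Yoshida, ``Lipschitz continuous algorithms for graph
problems,'' arXiv:2211.04674, 2022.

\bibitem{gfs}
A.~Goldberg, G.~Fanti, and N.~B. Shah, ``Smooth partial lotteries for stable
randomized selection,'' arXiv:2605.20069, 2026.

\bibitem{kv}
A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision
problems,'' \emph{Journal of Computer and System Sciences}, vol.~71, no.~3,
pp. 291--307, 2005.

\bibitem{hp}
M.~Hutter and J.~Poland, ``Adaptive online prediction by following the
perturbed leader,'' \emph{Journal of Machine Learning Research}, vol.~6,
pp. 639--660, 2005.
\end{thebibliography}

\section{Appendix}
The definitions in \cite{ms} admit two variants of the model of
Section~\ref{sec:model}. We check that our proof gives \eqref{eq:ms} for both.

\subsection{Charging for the Initial Loading}
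If the move from an initial configuration $\bm y_0$ to $\bm y_1$ is charged,
the regret grows by $\frac D2\|\bm y_1-\bm y_0\|_1\le DC$. Then \eqref{eq:ms}
holds with $c_2=0$ and $c_3=DC$.

\subsection{Partially Filled Caches}
Suppose that the policy maximizes $\ip{\bm y}{\bm X_t+\eta_t\bm\gamma}$ over
the binary vectors with \emph{at most} $C$ ones, so that it omits files with
negative scores. Add $C$ dummy files that are never requested and have
$\gamma_i=0$. Almost surely, the policy is the top-$C$ rule on the enlarged
catalog with the dummies deleted. Deleting them changes neither the hits nor
the benchmark, and does not increase $\|\bm y_t-\bm y_{t-1}\|_1$.

The proof of Lemma~\ref{lem:lip} needs a density only for the coordinates that
move, and the dummy coordinates never move. The noise is still centered, and
$\E e^{\lambda\gamma_i}\le e^{\lambda^2/2}$ holds for every file, which
suffices in \eqref{eq:jensen}. Hence all our results hold with $N+C$ in place
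of $N$. Since $N+C\le Ne$, the coefficient of $\sqrt T$ in
Theorem~\ref{thm:any} is still at most the constant $c_1$ of \cite{ms}.

\end{document}
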